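\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Derivation of Conjugate Barrier Information\\ for Nonsymmetric Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several interior point methods for nonsymmetric cones need the gradient of a conjugate barrier.
Kapelevich, Andersen and Vielma \cite{KAV} reduced its evaluation to univariate problems for seven cones, by solving four different nonlinear systems.
We observe that the four systems are instances of one, which the chain rule reduces to a scalar equation.
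This gives a short proof of their result, including the closed forms and the quadratic convergence of Newton's method from their starting points.
The same identities give the inverse Hessians for the two power cones in a few lines.
\end{abstract}

\section{Introduction}

Primal-dual interior point methods for symmetric cones rest on barriers whose conjugates are as easy to evaluate as the barriers themselves \cite{NT}.
For a nonsymmetric cone, usually only one of the two functions is explicit.
Some algorithms are designed to do without the other \cite{SY,ZFD}.
Those of \cite{NTY,Nes12} and of Dahl and Andersen \cite{DA} use both, and so depend on a cheap way to invert the gradient map of the barrier.

Such inversions were found for the three-dimensional power and exponential cones in \cite{Nes12} and \cite{Serrano}.
Kapelevich, Andersen and Vielma \cite{KAV} obtained them for seven cones of arbitrary dimension:
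\begin{itemize}\setlength{\itemsep}{0pt}
\item the \textbf{logarithm cone} and its matrix version, the \textbf{log-determinant cone};
\item the \textbf{hypograph power cone} and, for equal weights, its matrix version, the \textbf{root-determinant cone};
\item the \textbf{radial power cone};
\item the \textbf{infinity norm cone} and its matrix version, the \textbf{spectral norm cone}.
\end{itemize}
Their main result expresses each conjugate gradient through one scalar.
That scalar is elementary, or a value of the Wright omega function, or a root to which Newton's method converges quadratically from an explicit point.
Their proof carries out a separate elimination for each of the four vector cones.
Chen and Goulart \cite{CG} later computed conjugate gradients for barriers on the duals of the two power cones and of the relative entropy cone.
We know of no earlier common derivation for the seven cones.

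In this paper we reprove the result of \cite{KAV} from one observation.
Each of the four vector barriers is the standard barrier of an orthant, plus a term that depends on the orthant variables only through their weighted geometric mean.
For the radial power and infinity norm cones this appears after regrouping the logarithms, and the extra terms of these two cones are then built from the same function.
Two elementary identities (Lemmas~\ref{lem:mean} and~\ref{lem:block}) therefore produce all four scalar equations.

The saving is largest for the radial power cone.
There \cite{KAV} uses a Householder reduction, two extremal arguments over the simplex of weights to sign two derivatives, and a further convexity argument in the weights.
We need one derivative, whose sign and monotonicity are visible, and Jensen's inequality.
For the infinity norm cone, the equation is read off with no elimination and no case distinction.
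For the matrix cones, a symmetry argument replaces the differentiation theorem for unitarily invariant functions \cite{Lewis}.
None of the proofs uses a description of a dual cone.

The statements in Section~\ref{sec:grad} are due to \cite{KAV}.
So are three ideas that we keep: working from the optimality conditions, taking a weighted product of them (done there for the two power cones), and comparing with equal weights to start Newton's method.
The expression $\mu-\|z\|^2/\mu$ in Lemma~\ref{lem:block} comes from self-concordance proofs for power cones \cite{Chares,RX}.
The Newton lemma and the symmetry argument are classical.
Our contribution is the common form of the barriers and the proof that follows from it.

As a second result, \cite{KAV} obtains inverse Hessians for the two power cones by differentiating the optimality conditions.
With our identities, this reduces to one linear equation in one unknown for each cone.

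\section{Preliminaries}

\subsection{Notation}

The subscripts $+$ and $++$ on $\R^d$ indicate nonnegative and positive vectors.
On the space $\Sym^d$ of symmetric matrices they indicate positive semidefinite and positive definite matrices.
The index $i$ runs over $1,\dots,d$, the all-ones vector is $e$, and $\|\cdot\|$ is the Euclidean norm.
Quotients of vectors are taken entry by entry.
The possibly rectangular matrix $\Diag(w)$ has diagonal $w$ and zeros elsewhere.
Given weights $\alpha\in\R^d_{++}$ with $\sum_i\alpha_i=1$, we write
\[
m(w):=\prod_i w_i^{\alpha_i}.
\]

\subsection{Cones and Barrier Functions}

Let $\K$ be a closed, convex, pointed cone with nonempty interior, and let $\K^*$ be its dual.
Let $f$ be a logarithmically homogeneous self-concordant barrier for $\K$ with parameter $\nu$ (a $\nu$-LHSCB).
Its gradient is $g$ and its Hessian, which is positive definite, is $H$.
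The \emph{conjugate barrier} is
\[
f^*(r):=\sup_{w\in\intr\K}\{-\ip{r}{w}-f(w)\},\qquad r\in\intr\K^*,
\]
and its gradient $g^*$ is the \emph{conjugate gradient}.
Subscripts on $g$ and $g^*$ select components.

We use the following standard fact \cite[Sections 2.3--2.4]{NN}, \cite[Section 2]{NT}.
For $r\in\intr\K^*$, the function $\ip{r}{\cdot}+f$ has exactly one minimizer $w\in\intr\K$, and
\begin{equation}\label{eq:dual}
w=-g^*(r),\qquad r=-g(w),\qquad f^*(r)=-\nu-f(w).
\end{equation}
As in \cite{KAV}, we take from the literature that the functions below are LHSCBs.

\section{Conjugate Gradients}\label{sec:grad}

This section states the result cone by cone.
All proofs are in Section~\ref{sec:proofs}.
The symbols $f$, $h$ and $\hat y$ are local to each subsection.
For a matrix cone, $F$ is the barrier and $G^*$ is the conjugate gradient.

\subsection{Logarithm Cone and Log-determinant Cone}

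The logarithm cone and its $(d+2)$-LHSCB \cite{CKV} are
\begin{align*}
\K_{\log}&:=\cl\Bigl\{(u,v,w)\in\R\times\R_{++}\times\R^d_{++}: u\le v\sum_i\log\frac{w_i}{v}\Bigr\},\\
f(u,v,w)&:=-\log\Bigl(v\sum_i\log\frac{w_i}{v}-u\Bigr)-\log v-\sum_i\log w_i.
\end{align*}
The Wright omega function $\omega:\R\to\R_{++}$ is the inverse of $t\mapsto t+\log t$.

\begin{proposition}\label{prop:log}
Let $(p,q,r)\in\intr\K_{\log}^*$.
Put $\beta:=1+d-q/p+\sum_i\log(-r_i/p)$ and $\bar\omega:=d\,\omega(\beta/d-\log d)$.
Then $\bar\omega>1$ and
\[
g^*_p=\frac{-d-2+q/p+2\bar\omega}{p(1-\bar\omega)},\qquad
g^*_q=-\frac{1}{p(1-\bar\omega)},\qquad
g^*_{r_i}=\frac{\bar\omega}{r_i(1-\bar\omega)}.
\]
\end{proposition}

By \eqref{eq:dual}, it follows that
\[
f^*(p,q,r)=-d-2-2\log(-p)-(d+1)\log(\bar\omega-1)+d\log\bar\omega-\sum_i\log r_i.
\]
The log-determinant cone is
\[
\K_{\rm logdet}:=\cl\{(u,v,W)\in\R\times\R_{++}\times\Sym^d_{++}:u\le v\log\det(W/v)\}.
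\]
Its barrier \cite{CKV} is $F(u,v,W):=f(u,v,\lambda(W))$, where $\lambda(W)$ lists the eigenvalues.

\begin{proposition}\label{prop:logdet}
Let $(p,q,R)\in\intr\K_{\rm logdet}^*$, and evaluate $g^*$ and $\bar\omega$ at $(p,q,\lambda(R))$.
Then $G^*_p=g^*_p$, $G^*_q=g^*_q$ and $G^*_R=\frac{\bar\omega}{1-\bar\omega}R^{-1}$.
\end{proposition}

\subsection{Hypograph Power Cone and Root-determinant Cone}

The hypograph power cone and its $(d+1)$-LHSCB \cite[Section 5.4.7]{Nes18} are
\begin{align*}
\K_{\rm hpower}&:=\{(u,w)\in\R\times\R^d_+:u\le m(w)\},\\
f(u,w)&:=-\log(m(w)-u)-\sum_i\log w_i.
\end{align*}

\begin{lemma}\label{lem:hpower}
For $(p,r)\in\intr\K_{\rm hpower}^*$, the function
\[
h(y):=\sum_i\alpha_i\log(y-p\alpha_i)-\log m(r)
\]
has exactly one root $\hat y$.
Newton's method started at $0$ converges to it quadratically.
\end{lemma}

\begin{proposition}\label{prop:hpower}
For $(p,r)\in\intr\K_{\rm hpower}^*$,
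\[
g^*_p=-\frac1p-\frac1{\hat y},\qquad g^*_{r_i}=\frac{p\alpha_i/\hat y-1}{r_i}.
\]
If $\alpha=e/d$, then $\hat y=m(r)+p/d$ and $g^*_{r_i}=-m(r)/(r_i\hat y)$.
\end{proposition}

For $\alpha=e/d$, \eqref{eq:dual} then gives
\[
f^*(p,r)=-d-1-d\log\Bigl(1+\frac{p}{d\,m(r)}\Bigr)-\log(-p)-\sum_i\log r_i.
\]
The root-determinant cone is $\K_{\rm rtdet}:=\{(u,W)\in\R\times\Sym^d_+:u\le\det(W)^{1/d}\}$.
Its barrier \cite{CKV} is $F(u,W):=f(u,\lambda(W))$ with $\alpha=e/d$.

\begin{proposition}\label{prop:rtdet}
For $(p,R)\in\intr\K_{\rm rtdet}^*$,
\[
G^*_p=-\frac1p-\frac{1}{\det(R)^{1/d}+p/d},\qquad
G^*_R=-\frac{\det(R)^{1/d}}{\det(R)^{1/d}+p/d}\,R^{-1}.
\]
\end{proposition}

\subsection{Radial Power Cone}

The radial power cone and its $(d+1)$-LHSCB \cite{RX} are
\begin{align*}
\K_{\rm rpower}&:=\{(u,w)\in\R^n\times\R^d_+:\|u\|\le m(w)\},\\
f(u,w)&:=-\log\bigl(m(w)^2-\|u\|^2\bigr)-\sum_i(1-\alpha_i)\log w_i.
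\end{align*}

\begin{lemma}\label{lem:rpower}
Let $(p,r)\in\intr\K_{\rm rpower}^*$ with $\rho:=\|p\|>0$.
The function
\[
h(y):=\sum_i2\alpha_i\log\Bigl(2\alpha_iy^2+\frac{2y(1+\alpha_i)}{\rho}\Bigr)
-2\log m(r)-\log\Bigl(\frac{2y}{\rho}+y^2\Bigr)-2\log\frac{2y}{\rho}
\]
has exactly one positive root $\hat y$.
Newton's method converges to it quadratically from
\[
y_-:=\frac{t_--1}{\rho}>0,\qquad\text{where}\quad
t_-:=d\,\frac{\rho^2+m(r)\sqrt{d^2m(r)^2+(d^2-1)\rho^2}}{d^2m(r)^2-\rho^2}.
\]
\end{lemma}

\begin{proposition}\label{prop:rpower}
Let $(p,r)\in\intr\K_{\rm rpower}^*$.
If $p=0$, then $g^*_p=0$ and $g^*_{r_i}=-(1+\alpha_i)/r_i$.
If $p\ne0$, then
\[
g^*_p=\hat y\,\frac{p}{\rho},\qquad g^*_{r_i}=-\frac{1+\alpha_i(1+\rho\hat y)}{r_i}.
\]
If moreover $\alpha=e/d$, then $\hat y=y_-$ and $g^*_{r_i}=-(1+t_-/d)/r_i$.
\end{proposition}

\subsection{Infinity Norm Cone and Spectral Norm Cone}

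The infinity norm cone and its $(d+1)$-LHSCB \cite{Guler} are
\begin{align*}
\K_{\infty}&:=\{(u,w)\in\R\times\R^d:u\ge\|w\|_\infty\},\\
f(u,w)&:=-\sum_i\log(u^2-w_i^2)+(d-1)\log u.
\end{align*}

\begin{lemma}\label{lem:inf}
For $(p,r)\in\intr\K_\infty^*$, the function
\[
h(y):=py+\sum_i\sqrt{1+r_i^2y^2}+1
\]
has exactly one root $\hat y$, and $\hat y<0$.
Newton's method converges to it quadratically from each of $-1/(p-\|r\|_1)$ and $-(d+1)/p$, and in particular from their maximum.
\end{lemma}

\begin{proposition}\label{prop:inf}
For $(p,r)\in\intr\K_\infty^*$,
\[
g^*_p=\hat y,\qquad g^*_{r_i}=\frac{\hat y^2r_i}{1+\sqrt{1+\hat y^2r_i^2}}.
\]
\end{proposition}

For $r_i\ne0$ the last expression equals $(\sqrt{1+\hat y^2r_i^2}-1)/r_i$, the form used in \cite{KAV}.

For $d\le n$, let $\sigma(W)\in\R^d$ list the singular values of $W\in\R^{d\times n}$.
The spectral norm cone is $\K_{\rm spec}:=\{(u,W):u\ge\|\sigma(W)\|_\infty\}$.
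Its barrier \cite{NN} is $F(u,W):=f(u,\sigma(W))$.

\begin{proposition}\label{prop:spec}
Let $(p,R)\in\intr\K_{\rm spec}^*$, with singular value decomposition $R=U\Diag(r)V^\top$.
Then $G^*_p=g^*_p(p,r)$ and $G^*_R=U\Diag(g^*_r(p,r))V^\top$.
\end{proposition}

\section{Inverse Hessians}\label{sec:hess}

Fix an interior point $(u,w)$ of either power cone and a direction $(x,z)$.
Write
\[
(\dot u,\dot w):=H(u,w)^{-1}(x,z),\qquad (p,r):=-g(u,w),
\]
and
\[
\mu:=m(w),\qquad a:=\ip{\alpha/r}{z},\qquad \kappa:=\sum_i\frac{\alpha_i^2}{r_iw_i}.
\]
Section~\ref{sec:hessproofs} proves the next two propositions.

\subsection{Hypograph Power Cone}

\begin{proposition}\label{prop:Hh}
Let $\zeta:=\mu-u$, $s:=\mu/\zeta$ and $k:=1-\kappa s$.
Then $k>0$ and
\[
\dot u=\zeta^2x+\frac{\mu}{k}(a+\kappa\mu x),\qquad
\dot w_i=\frac{w_iz_i}{r_i}+\frac{\alpha_i}{kr_i}(\mu x+sa).
\]
\end{proposition}

\subsection{Radial Power Cone}

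\begin{proposition}\label{prop:Hr}
Let $\zeta:=\mu^2-\|u\|^2$, $s:=(\mu^2+\|u\|^2)/\zeta$ and $k:=\frac{s}{s+1}-\kappa(s-1)$.
Then $k>0$ and
\[
\dot u=\frac\zeta2x+\frac uk\Bigl(a+\Bigl(2\kappa-\frac1{s+1}\Bigr)\ip ux\Bigr),\qquad
\dot w_i=\frac{w_iz_i}{r_i}+\frac{\alpha_i}{kr_i}\bigl(\ip ux+(s-1)a\bigr).
\]
\end{proposition}

These are Propositions 4.1 and 4.2 of \cite{KAV}, whose $k_3$ is our $k$, with three misprints of the arXiv version corrected.
In (17a) there, $u^2$ should read $\varphi(w)^2$, and the inner product should be added rather than subtracted.
In (18a), $\zeta k_3$ should read $-\zeta k_3$.
All three can be detected by taking $d=1$.

\section{Proofs of Conjugate Gradients}\label{sec:proofs}

The first lemma supplies the scalar equation for every cone.

\begin{lemma}\label{lem:mean}
Let $f(\xi,w)=\Phi(\xi,m(w))-\sum_i\log w_i$, where $\Phi(\xi,\mu)$ is differentiable and $\partial_\mu\Phi<0$.
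At a point $(\xi,w)$ of the domain, put $r:=-g_w$, $\mu:=m(w)$ and $s:=-\mu\,\partial_\mu\Phi>0$.
Then
\begin{align}
r_iw_i&=1+\alpha_is,\label{eq:prod}\\
\mu\,m(r)&=m(e+s\alpha).\label{eq:mean}
\end{align}
\end{lemma}

\begin{proof}
Since $w_i\,\partial m/\partial w_i=\alpha_im$, the chain rule gives \eqref{eq:prod}.
In particular $r>0$.
Applying $m$ to both sides gives \eqref{eq:mean}.
\end{proof}

Two of the barriers are built from the function
\[
B(z,\mu):=-\log\bigl(\mu-\|z\|^2/\mu\bigr)=\log\mu-\log(\mu^2-\|z\|^2),\qquad \mu>\|z\|.
\]

\begin{lemma}\label{lem:block}
Let $c:=-\nabla_zB$ and $s:=-\mu\,\partial_\mu B$.
Then
\begin{equation}\label{eq:block}
s=\frac{\mu^2+\|z\|^2}{\mu^2-\|z\|^2}=1-\ip cz=\sqrt{1+\mu^2\|c\|^2},\qquad z=-\frac{\mu^2c}{1+s}.
\end{equation}
\end{lemma}

\begin{proof}
With $\zeta:=\mu^2-\|z\|^2$, differentiation gives $c=-2z/\zeta$ and $s+1=2\mu^2/\zeta$, and hence the first and last formulas.
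Also $s-1=2\|z\|^2/\zeta=-\ip cz$, so $(s+1)(s-1)=\mu^2\|c\|^2$.
\end{proof}

All four vector barriers have the form required by Lemma~\ref{lem:mean}:
\begin{center}
\begin{tabular}{lll}
\toprule
Cone & Mean $\mu$ & $\Phi$\\
\midrule
$\K_{\log}$ & $m(w)$, with $\alpha=e/d$ & $-\log\bigl(dv\log(\mu/v)-u\bigr)-\log v$\\[2pt]
$\K_{\rm hpower}$ & $m(w)$ & $-\log(\mu-u)$\\[2pt]
$\K_{\rm rpower}$ & $m(w)$ & $B(u,\mu)$\\[2pt]
$\K_\infty$ & $u$ (one variable, of weight $1$) & $\sum_iB(w_i,\mu)$\\
\bottomrule
\end{tabular}
\end{center}
The third row uses $\sum_i\alpha_i\log w_i=\log\mu$.
The fourth says that $f=\sum_iB(w_i,u)-\log u$.

For the convergence claims we include the classical monotone case of Newton's method (compare \cite[Theorem 1.9]{SM}).

\begin{lemma}\label{lem:newton}
Let $h$ be convex and $C^2$ on an open interval, with $h'$ nowhere zero and $h(\hat y)=0$.
Then $\hat y$ is the only root, and Newton's method converges to it monotonically and quadratically from any $y_0$ with $h(y_0)\ge0$.
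\end{lemma}

\begin{proof}
After reflecting the variable if necessary, $h'>0$.
So the root is unique and $y_0\ge\hat y$.
If $y_j\in[\hat y,y_0]$, then $y_{j+1}:=y_j-h(y_j)/h'(y_j)\le y_j$.
By Taylor's theorem, for some $\theta\in[\hat y,y_j]$,
\[
0\le\frac{h''(\theta)}{2h'(y_j)}(y_j-\hat y)^2=y_{j+1}-\hat y
\le\frac{\max_{[\hat y,y_0]}h''}{2h'(\hat y)}(y_j-\hat y)^2.
\]
The iterates thus decrease to a limit.
There $h/h'$ vanishes, so the limit is $\hat y$.
\end{proof}

In Sections~\ref{sec:plog}--\ref{sec:pinf}, we fix the dual point and let $(u,w)$, or $(u,v,w)$, be $-g^*$ at that point.
By \eqref{eq:dual}, this primal point is interior and its negative gradient is the dual point.
We only have to identify its coordinates.

\subsection{Logarithm Cone}\label{sec:plog}

\begin{proof}[Proof of Proposition~\ref{prop:log}]
Put $L:=d\log(\mu/v)$, $\zeta:=vL-u>0$ and $b:=1+\zeta/v>1$.
The derivatives of $\Phi$ give $p=-1/\zeta$, $q=(L-d)/\zeta+1/v$ and $s=dv/\zeta$.
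Thus \eqref{eq:mean} reads $\mu\,m(r)=1+v/\zeta=-pvb$.
This equation and the one for $q$ say, respectively, that
\[
L=d\log b-\sum_i\log(-r_i/p)\qquad\text{and}\qquad L=1+d-q/p-b.
\]
Hence $b/d+\log(b/d)=\beta/d-\log d$, which means $b=\bar\omega$.
The definitions of $b$ and $\zeta$, together with \eqref{eq:prod}, now give
\[
v=\frac{1}{p(1-b)},\qquad u=v(L+1-b)=v\Bigl(d+2-\frac qp-2b\Bigr),\qquad r_iw_i=\frac{b}{b-1}.\qedhere
\]
\end{proof}

\subsection{Hypograph Power Cone}\label{sec:phpower}

\begin{proof}[Proof of Lemma~\ref{lem:hpower} and Proposition~\ref{prop:hpower}]
Here $p=-1/(\mu-u)<0$, so
\begin{equation}\label{eq:hp}
u=\mu+1/p,\qquad s=-p\mu.
\end{equation}
Put $\hat y:=1/\mu>0$.
Then \eqref{eq:hp} and \eqref{eq:prod} are the claimed formulas for $g^*$.
Dividing \eqref{eq:mean} by $\mu$ gives $m(r)=m(\hat ye-p\alpha)$, that is, $h(\hat y)=0$.
For equal weights this reads $m(r)=\hat y-p/d$.
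Finally, $h$ is concave with $h'>0$, its domain contains $0$, and $h(0)<h(\hat y)=0$.
Lemma~\ref{lem:newton} applies to $-h$, which has the same Newton iterates.
\end{proof}

\subsection{Radial Power Cone}\label{sec:prpower}

\begin{proof}[Proof of Lemma~\ref{lem:rpower} and Proposition~\ref{prop:rpower}]
Use \eqref{eq:block} with $(z,c)=(u,p)$.
If $p=0$, it gives $u=0$ and $s=1$.
Otherwise, with $\hat y:=\|u\|>0$, it gives
\[
-u=\hat y\,p/\rho,\qquad s=1+\rho\hat y,\qquad s^2-1=\rho^2\mu^2.
\]
In both cases \eqref{eq:prod} completes the formula for $g^*$.

Now let $\rho>0$ and substitute $t=1+\rho y>1$ in $h$.
The argument of the $i$th logarithm is $(2y/\rho)(1+\alpha_it)$, and $2y/\rho+y^2=(t^2-1)/\rho^2$.
Therefore
\[
h=\log\frac{\rho^2\,m(e+t\alpha)^2}{m(r)^2\,(t^2-1)},\qquad
-\frac{\mathrm dh}{\mathrm dt}=\frac2t\Bigl(\sum_i\frac{\alpha_i}{1+\alpha_it}+\frac1{t^2-1}\Bigr).
\]
The first expression vanishes at $t=s$ by \eqref{eq:mean}, so $h(\hat y)=0$.
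The second is positive and decreasing, so $h'<0$ and $h$ is convex.

It remains to check the starting point.
Jensen's inequality for the convex function $x\mapsto\log(1+t/x)$, at the points $1/\alpha_i$ with weights $\alpha_i$, gives
\[
m(e+t\alpha)\ge1+t/d,\qquad\text{with equality if }\alpha=e/d.
\]
Taking $t=s>\rho\mu$ and using \eqref{eq:mean}, we get $d\,m(r)>\rho$.
So the quadratic $m(r)^2(t^2-1)-\rho^2(1+t/d)^2$ has a positive leading coefficient.
It is negative at $t=1$, so its larger root, which is $t_-$, exceeds $1$.
Hence $y_->0$ and
\[
h(y_-)=2\log\frac{m(e+t_-\alpha)}{1+t_-/d}\ge0.
\]
Lemma~\ref{lem:newton} now applies.
For equal weights $h(y_-)=0$, so $\hat y=y_-$.
\end{proof}

\subsection{Infinity Norm Cone}\label{sec:pinf}

\begin{proof}[Proof of Lemma~\ref{lem:inf} and Proposition~\ref{prop:inf}]
The only orthant variable is $\mu=u$, so \eqref{eq:mean} reads $pu=1+s$.
Applying \eqref{eq:block} to each term of $\Phi$, with $(z,c)=(w_i,r_i)$, gives
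\[
pu=1+\sum_i\sqrt{1+u^2r_i^2},\qquad w_i=-\frac{u^2r_i}{1+\sqrt{1+u^2r_i^2}}.
\]
So $\hat y:=-u<0$ is a root of $h$, the formulas for $g^*$ hold, and $p>\|r\|_1$.
The function $h$ is convex on $\R$, with $h'\ge p-\|r\|_1>0$.
Bounding the square roots below by $-|r_i|y$, or by $1$, gives
\[
h(y)\ge(p-\|r\|_1)y+1\qquad\text{and}\qquad h(y)\ge py+d+1.
\]
Thus $h\ge0$ at both starting points, and Lemma~\ref{lem:newton} applies.
\end{proof}

\subsection{Matrix Cones}

\begin{proof}[Proof of Propositions~\ref{prop:logdet}, \ref{prop:rtdet} and~\ref{prop:spec}]
Let $\xi$ and $\eta$ collect the scalar primal and dual variables.
Write $R=U\Diag(r)V^\top$ with $U$ and $V$ square and orthogonal, and $U=V$ in the two symmetric cases.
The substitution $W=UXV^\top$ preserves the cone and $F$.
It turns the problem that defines $-G^*(\eta,R)$ into the minimization of
\[
\ip\eta\xi+\sum_ir_iX_{ii}+F(\xi,X).
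\]
This problem is unchanged if we negate column $j$ of $X$ and then row $j$, if there is one.
Its unique minimizer is fixed by all these maps, so it has $X=\Diag(w)$ for some $w$.
On diagonal matrices, the problem is the one that defines $-g^*(\eta,r)$ for the vector cone.
Hence
\[
G^*_\eta=g^*_\eta(\eta,r),\qquad G^*_R=U\Diag(g^*_r(\eta,r))V^\top.
\]
In the symmetric cases $U\Diag(e/r)U^\top=R^{-1}$ and $m(r)=\det(R)^{1/d}$, which gives the stated forms.
\end{proof}

\section{Proofs of Inverse Hessian Operators}\label{sec:hessproofs}

Identities \eqref{eq:prod}, \eqref{eq:block} and \eqref{eq:hp} hold throughout the interior of the relevant cone, with $(p,r)=-g(u,w)$ and with $s$ as in Section~\ref{sec:hess}.
We differentiate them in the direction $(\dot u,\dot w)$ and mark the derivatives by dots.
Then $(\dot p,\dot r)=-(x,z)$.
From \eqref{eq:prod} and $\dot\mu/\mu=\sum_i\alpha_i\dot w_i/w_i$ we obtain, for both cones,
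\begin{equation}\label{eq:dots}
\dot w_i=\frac{w_iz_i+\alpha_i\dot s}{r_i},\qquad \frac{\dot\mu}{\mu}=a+\kappa\dot s.
\end{equation}
So it suffices to find $\dot s$.
Note also that
\[
\kappa s=\sum_i\alpha_i\,\frac{\alpha_is}{1+\alpha_is}<1.
\]

\subsection{Hypograph Power Cone}

\begin{proof}[Proof of Proposition~\ref{prop:Hh}]
We have just seen that $k>0$.
By \eqref{eq:hp}, $\dot s=\mu x+s\dot\mu/\mu$ and $\dot u=\dot\mu+\zeta^2x$.
With \eqref{eq:dots}, the first equation gives $k\dot s=\mu x+sa$, and then $k\dot\mu/\mu=a+\kappa\mu x$.
Substituting these into $\dot w_i$ and $\dot u$ proves the claim.
\end{proof}

\subsection{Radial Power Cone}

\begin{proof}[Proof of Proposition~\ref{prop:Hr}]
Since $s\ge1$ and $\kappa s<1$, we have $k\ge\frac{s}{s+1}-\frac{s-1}{s}>0$.
By \eqref{eq:block}, $s^2=1+\mu^2\|p\|^2$ and $u=-\mu^2p/(s+1)$, where $\mu^2/(s+1)=\zeta/2$.
Differentiating gives
\[
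s\dot s=(s^2-1)\frac{\dot\mu}{\mu}+(s+1)\ip ux,\qquad
\dot u=\frac\zeta2x+\Bigl(2\frac{\dot\mu}{\mu}-\frac{\dot s}{s+1}\Bigr)u.
\]
With \eqref{eq:dots}, the first equation becomes $k\dot s=\ip ux+(s-1)a$, which gives $\dot w_i$.
The coefficient of $u$ in the second is $2a+(2\kappa-\frac1{s+1})\dot s$.
It has the stated value because $2k+(2\kappa-\frac1{s+1})(s-1)=1$.
\end{proof}

\end{document}
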